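# A New Converse for MACs with Common Rate-Limited Feedback and the Least Feedback Rate for Sum-Revealing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive a new outer bound for the two-user discrete memoryless multiple-access channel (MAC) with common rate-limited feedback. With it we determine the least feedback rate at which the perfect-feedback capacity region is attained, for a class that we call *sum-revealing* MACs. The class contains all integer adder channels, and all binary-input MACs in which each input is determined by the output and the other input. For sum-revealing MACs and nondegenerate weights, we also give a single-letter formula for the weighted sum-capacity, valid wherever its slope in the feedback rate is small enough.

For the Gaarder-Wolf binary adder MAC, the least feedback rate is approximately 0.36236 bits per channel use. Below this rate the loss in sum-capacity is of linear order. For unequal positive weights, we find the weighted sum-capacity of this MAC on an interval of feedback rates where it is strictly below its perfect-feedback value.

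## I. Introduction

Gaarder & Wolf [1] used the binary adder channel to show that feedback can enlarge the capacity region of a memoryless MAC. Cover & Leung [2] gave a block-Markov scheme for general MACs, and Willems [3] proved it optimal when one input is a function of the output and the other input. For the binary adder MAC, the resulting region was evaluated by Willems [4] and by Tandon & Ulukus [5]. On other channels it can be improved [6]–[8].

For rate-limited feedback, Shaviv & Steinberg [9] combined block-Markov coding with a compressed description of the outputs. Belhadj Amor [10] enlarged their region by delaying the transmitters' decoding, as Venkataramanan & Pradhan [8] had done for perfect feedback. Both schemes reach the corresponding perfect-feedback regions once the feedback rate is large enough. These results do not say how large it *has* to be. The cut-set bound cannot decide this, because it does not involve the feedback rate. Sarwate & Gastpar [11] used dependence balance [12] to show that the feedback gain vanishes with the feedback rate, which concerns the opposite end of the tradeoff.

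In this paper, we prove an outer bound for all discrete memoryless MACs (Theorem 1) that answers the question for sum-revealing MACs (Theorem 2). For these MACs and nondegenerate weights, the bound stays tight when feedback is traded against message rate at a small enough price (Theorem 3). We work out the binary adder MAC in Theorem 4. We also give a family of noisy MACs for which the bound yields the capacity region at every feedback rate (Section VII).

The converse encodes the outputs with a mixture over all messages of one transmitter. To analyze the mixture, we resample that message given the other message and the feedback. The resampling costs at most the entropy of the feedback, and it preserves any agreement between the two transmitters. The conditioning on past inputs comes from [3], [13]. Mixture bounds are standard in statistics [14], and conditional resampling is known from Zhang & Yeung [15].

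Our contribution is the converse. The matching scheme is a direct combination of the one-sided Cover-Leung scheme [16] with Körner-Marton hashing [17].

## II. Channel Model

The MAC has finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$ and law $P(y|x_1,x_2)$. Every output letter is produced with positive probability by some input pair. Logarithms are binary.

The messages $M_1,M_2$ are independent, and $M_i$ is uniform on $\mathcal M_i=\{1,\dots,\lfloor 2^{nR_i}\rfloor\}$. As in [9], [10], the feedback signals and inputs are
$$F_t=\psi_t(Y^t)\in\mathcal F_t,\qquad X_{i,t}=\varphi_{i,t}(M_i,F^{t-1}),\qquad \prod_{t=1}^n|\mathcal F_t|\le 2^{nR_{\rm fb}}.$$
The capacity region $\mathcal C(R_{\rm fb})$ is the closure of the set of pairs $R=(R_1,R_2)$ achievable with vanishing average error probability. Perfect feedback gives $\mathcal C(\infty)$. We write
$$C_\omega(R_{\rm fb})=\max_{R\in\mathcal C(R_{\rm fb})}\omega\cdot R,\qquad C_{\rm sum}=C_{(1,1)},\qquad C_{\rm coop}=\max_{P_{X_1X_2}}I(X_1X_2;Y).$$

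**Definition 1.** A MAC is *recoverable* if any two different input pairs that can produce the same output differ in both coordinates. It is *sum-revealing* if there are maps $g_1,g_2,g$ from $\mathcal X_1,\mathcal X_2,\mathcal Y$ to a finite field $\mathbb F$ such that:

1. $g_1(x_1)+g_2(x_2)=g(y)$ whenever $P(y|x_1,x_2)>0$;
2. different input pairs that can produce the same output have different values of $g_1(x_1)$.

Sum-revealing MACs are recoverable. A MAC with integer inputs whose output determines $X_1+X_2$ is sum-revealing, by reduction modulo a large prime. So is every recoverable binary-input MAC, because binary pairs that differ in both coordinates have the same parity.

Let $\Delta_i$ be the simplex of pmfs on $\mathcal X_i$. A *mixture* is the law of a random pair $V=(V_1,V_2)\in\Delta_1\times\Delta_2$. Given $V$, the inputs are drawn independently from $V_1$ and $V_2$ and sent over the channel. For $v\in\Delta_1\times\Delta_2$, let $P_v$ be the output pmf and $J(v)=I(X_1X_2;Y|V=v)$. For pmfs $Q,Q'$ on $\mathcal Y$, put
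$$G(v,Q)=\sum_{x_1,x_2}v_1(x_1)v_2(x_2)D\big(P(\cdot|x_1,x_2)\|Q\big)=J(v)+D(P_v\|Q),$$
$$d(Q,Q')=\max_y\log\frac{Q(y)}{Q'(y)}.$$

## III. Outer Bound and Capacity Results

**Theorem 1 (Outer Bound).** For every discrete memoryless MAC and every $R\in\mathcal C(R_{\rm fb})$, there is a mixture with the following two properties. First,
$$R_1\le H(X_1|V),\qquad R_2\le H(X_2|V),\qquad R_1+R_2\le I(X_1X_2;Y).\tag{1}$$
Second, for all continuous maps $q_1,q_2$ from $\Delta_1,\Delta_2$ to the strictly positive pmfs on $\mathcal Y$,
$$R_1+R_2\le R_{\rm fb}+\mathbb E\big[G(V,q_1(V_1))+d(q_1(V_1),q_2(V_2))\big],\tag{2}$$
and likewise with the two users exchanged.

Let $\mathcal R(r)$ be the set of nonnegative pairs that satisfy
$$R_1\le H(X_1|W),\qquad R_2\le H(X_2|W),\qquad R_1+R_2\le I(X_1X_2;Y),\tag{3}$$
$$R_1+R_2\le I(X_1X_2;Y|W)+r\tag{4}$$
for some $P_WP_{X_1|W}P_{X_2|W}$. By the support lemma [18], $|\mathcal W|\le|\mathcal X_1||\mathcal X_2|+2$ suffices. Equivalently, we may take $W=V$ and range over mixtures. The set $\{(R,r):R\in\mathcal R(r)\}$ is closed and convex.

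On a recoverable MAC, $H(X_1|W)=I(X_1;Y|X_2W)$, and likewise for $X_2$. Thus $\mathcal R(\infty)$ is the Cover-Leung region, and $\mathcal R(\infty)=\mathcal C(\infty)$ by [3].

**Proposition 1.** On a sum-revealing MAC, $\mathcal R(R_{\rm fb})\subseteq\mathcal C(R_{\rm fb})$.

**Theorem 2 (Least Feedback Rate).** Consider a sum-revealing MAC.

(a) Let $R$ maximize $\omega\cdot R$ over $\mathcal C(\infty)$ for some nonzero $\omega\ge0$, and let $R_1+R_2<C_{\rm coop}$. Then $R\in\mathcal C(R_{\rm fb})$ if and only if
$$R_{\rm fb}\ge\min\big[R_1+R_2-I(X_1X_2;Y|W)\big],$$
where the minimum is over all $P_WP_{X_1|W}P_{X_2|W}$ that satisfy (3).

(b) $\mathcal C(R_{\rm fb})=\mathcal C(\infty)$ if and only if $\mathcal R(R_{\rm fb})=\mathcal R(\infty)$.

Both "only if" statements hold for all recoverable MACs.

To go below these rates, we charge a price $\mu\ge0$ per feedback bit. For nonzero $\omega\ge0$, define
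$$\Lambda(\omega,\mu)=\max\{\omega\cdot R-\mu r:\ r\ge0,\ R\in\mathcal R(r)\}.$$
For $\nu\in[0,\max_i\omega_i]$, $\kappa\in[0,\mu]$ and a pmf $Q$, set $\lambda_i=(\omega_i-\nu-\kappa)^+$ and
$$\Phi_{\nu,\kappa,Q}(v)=\lambda_1H(v_1)+\lambda_2H(v_2)+\nu G(v,Q)+\kappa J(v),$$
with $0\cdot\infty=0$. In Section IV-B we show that
$$\Lambda(\omega,\mu)=\min_{\nu,\kappa,Q}\max_v\Phi_{\nu,\kappa,Q}(v).\tag{5}$$

**Definition 2.** The weights $\omega$ are *nondegenerate* if, for $\mu=0$:

1. the minimum in (5) is attained at a unique $(\nu^*,Q^*)$, and $0<\nu^*<\min_i\omega_i$;
2. $\Phi^*=\Phi_{\nu^*,0,Q^*}$ has a negative definite Hessian at each of its maximizers.

These maximizers are interior points, because both entropy terms have positive coefficients.

**Theorem 3 (Weighted Sum-Capacity).** For a sum-revealing MAC and nondegenerate $\omega$, there is $\mu_0>0$ such that
$$\max_{R_{\rm fb}\ge0}\big[C_\omega(R_{\rm fb})-\mu R_{\rm fb}\big]=\Lambda(\omega,\mu),\qquad 0\le\mu\le\mu_0.\tag{6}$$
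Consequently, $C_\omega(R_{\rm fb})=\max_{R\in\mathcal R(R_{\rm fb})}\omega\cdot R$ at every $R_{\rm fb}$ where the right derivative of this maximum is at most $\mu_0$.

**Remark 1.** The converse uses only $H(F^n)\le nR_{\rm fb}$, and the scheme sends feedback to only one transmitter. Theorems 2 and 3 therefore also hold under an entropy constraint and for one-sided feedback.

**Remark 2.** We do not claim that $\mathcal R(R_{\rm fb})$ is the capacity region at all feedback rates, and we do not estimate $\mu_0$. Part (a) of Theorem 2 excludes the line $R_1+R_2=C_{\rm coop}$, whereas part (b) has no such restriction.

## IV. Proofs of the Theorems

### A. Proof of Theorem 1

Fix a code and put $Z_t=(X_{1,t},X_{2,t},Y_t)$. For a message $m\in\mathcal M_i$ and a feedback sequence $f^{t-1}$, let $v_{i,t}(m,f^{t-1})$ be the pmf of $\varphi_{i,t}(\tilde m,f^{t-1})$ when $\tilde m$ is uniform on
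$$\{\tilde m:\varphi_{i,s}(\tilde m,f^{s-1})=\varphi_{i,s}(m,f^{s-1})\text{ for all }s<t\}.$$
Set $V_{i,t}=v_{i,t}(M_i,F^{t-1})$.

The probability of $(m_1,m_2,z^{t-1})$ is proportional to
$$\prod_{s<t}P(y_s|x_{1,s},x_{2,s})\cdot\prod_{i=1}^2\mathbf 1\{\varphi_{i,s}(m_i,f^{s-1})=x_{i,s}\text{ for all }s<t\},$$
where the feedback is computed from $y^{t-1}$. Hence, given $Z^{t-1}$, the messages are independent, the pair $(V_{1,t},V_{2,t})$ is determined, and $X_{i,t}$ has pmf $V_{i,t}$. It follows that
$$I(M_i;Y^n)\le\sum_tI(M_i;Z_t|Z^{t-1})=\sum_t\mathbb E\,H(V_{i,t}).\tag{7}$$
Moreover,
$$I(M_1M_2;Y^n)=H(Y^n)-\sum_tH(Y_t|X_{1,t}X_{2,t})\le\sum_tI(X_{1,t}X_{2,t};Y_t).\tag{8}$$

We now bound $H(Y^n)$ in a second way. Write $q_i(y|v_i)$ for the entries of $q_i(v_i)$. For $m\in\mathcal M_2$, define
$$Q_m(y^n)=\prod_tq_2\big(y_t\,\big|\,v_{2,t}(m,f^{t-1})\big).$$
This is a pmf, because $f^{t-1}$ is a function of $y^{t-1}$. Let $\bar Q$ be the uniform average of the $Q_m$. By Jensen's inequality, for every $y^n$ and every pmf $\gamma$ on $\mathcal M_2$,
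$$-\log\bar Q(y^n)\le\log|\mathcal M_2|-H(\gamma)-\sum_m\gamma(m)\log Q_m(y^n).$$

Take $\gamma=P_{M_2|M_1F^n}(\cdot|M_1,F^n)$. Draw $M_2'$ from this pmf with fresh randomness, and put $V'_{2,t}=v_{2,t}(M_2',F^{t-1})$. Taking expectations gives
$$H(Y^n)\le\mathbb E[-\log\bar Q(Y^n)]\le I(M_2;M_1F^n)+\sum_t\mathbb E[-\log q_2(Y_t|V'_{2,t})].$$
The first term equals $I(M_2;F^n|M_1)$, which is at most $nR_{\rm fb}$. For the other terms we use the pointwise bound
$$-\log q_2(Y_t|V'_{2,t})\le-\log q_1(Y_t|V_{1,t})+d\big(q_1(V_{1,t}),q_2(V'_{2,t})\big).$$

The last term is a function of $(M_1,F^n,M_2')$, and this triple has the same law as $(M_1,F^n,M_2)$. We may therefore drop the prime in its expectation. With the equality in (8), we obtain
$$I(M_1M_2;Y^n)\le nR_{\rm fb}+\sum_t\mathbb E\Big[G\big((V_{1,t},V_{2,t}),q_1(V_{1,t})\big)+d\big(q_1(V_{1,t}),q_2(V_{2,t})\big)\Big].\tag{9}$$

Let $\pi_n$ be the time average of the laws of $(V_{1,t},V_{2,t})$. It does not depend on $q_1,q_2$. By Fano's inequality, (7)–(9), and the concavity of mutual information, $\pi_n$ satisfies (1) and (2) up to vanishing terms. The same argument applies with the users exchanged.

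The set of mixtures is weakly compact, and all right-hand sides are weakly continuous. A subsequential limit proves the theorem for achievable pairs, and a second limit handles the closure. ∎

### B. Proof of (5)

Let $R\in\mathcal R(r)$ with mixture $V$. Since $I(X_1X_2;Y)=\mathbb E\,G(V,Q)-D(P_Y\|Q)$, we have, whenever $\Phi_{\nu,\kappa,Q}$ is finite,
$$\begin{aligned}\omega\cdot R-\mu r&\le\lambda_1R_1+\lambda_2R_2+\nu(R_1+R_2)+\kappa(R_1+R_2-r)\\&\le\mathbb E\,\Phi_{\nu,\kappa,Q}(V)-\nu D(P_Y\|Q).\end{aligned}\tag{10}$$
This proves "$\le$" in (5).

For a fixed mixture, linear programming duality shows that the maximum of $\omega\cdot R-\mu r$ equals the minimum over $(\nu,\kappa)$ of
$$\lambda_1H(X_1|V)+\lambda_2H(X_2|V)+\nu I(X_1X_2;Y)+\kappa I(X_1X_2;Y|V).$$
This expression is continuous, convex in $(\nu,\kappa)$, and concave in the mixture. By the minimax theorem it has a saddle point, with value $\Lambda(\omega,\mu)$.

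Let $Q$ be the output pmf at the saddle point. The derivative in the direction of the point mass at $v$ is $\Phi_{\nu,\kappa,Q}(v)-\Lambda(\omega,\mu)$, and it cannot be positive. This proves "$\ge$". ∎

### C. Proof of Theorem 2

The "if" statements follow from Proposition 1. For the rest, assume only that the MAC is recoverable.

*Part (a).* Let $(\nu,Q)$ attain (5) for $\mu=0$, and put $\Phi=\Phi_{\nu,0,Q}$. If $\lambda_1=\lambda_2=0$, then $\nu=\max_i\omega_i$ and
$$\Lambda(\omega,0)=\nu\max_vG(v,Q)\ge\nu C_{\rm coop}>\omega\cdot R,$$
a contradiction. By symmetry we may thus assume $\lambda_1>0$.

For fixed $v_2$, the function $\Phi$ is $\lambda_1H(v_1)$ plus an affine function of $v_1$. Its unique maximizer is a Gibbs pmf $\beta(v_2)$, which is continuous in $v_2$.

Suppose $R\in\mathcal C(R_{\rm fb})$, and take the mixture of Theorem 1. By (1) and (10),
$$\max\Phi=\omega\cdot R\le\mathbb E\,\Phi(V).$$
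So $V$ maximizes $\Phi$ almost surely, and $V_1=\beta(V_2)$ almost surely. Choose $q_2=q_1\circ\beta$. The $d$-term in (2) then vanishes, which leaves
$$R_1+R_2\le R_{\rm fb}+I(X_1X_2;Y|V_1)+\mathbb E\,D\big(P_{Y|V_1}\|q_1(V_1)\big).$$

The last term can be made arbitrarily small. Indeed, approximate $P_{Y|V_1}$ almost surely by continuous pmf-valued maps, and mix these with the uniform pmf with weight $\epsilon$. By dominated convergence, the term tends to a limit of at most $-\log(1-\epsilon)$.

Thus (4) holds with $W=V_1$ and $r=R_{\rm fb}$. The inputs are independent given $V_1$, and $H(X_i|V_1)\ge H(X_i|V)$, so (3) also holds. Hence $R\in\mathcal R(R_{\rm fb})$.

*Part (b).* Suppose $\mathcal C(R_{\rm fb})=\mathcal C(\infty)$. By (a), $\mathcal R(R_{\rm fb})$ contains every Pareto-optimal pair of $\mathcal C(\infty)$ whose sum is below $C_{\rm coop}$. The remaining Pareto-optimal pairs, if any, form a segment. By convexity and symmetry, it suffices to treat its endpoint $e=(e_1,e_2)$ with the largest first coordinate.

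If $e_2=0$, then $e\in\mathcal R(0)$, with $X_1$ uniform and $X_2$ constant.

If $e_2>0$, let $0<t<e_2$ and let $e^t$ be the rightmost point of $\mathcal C(\infty)$ with second coordinate $t$. It maximizes $\omega\cdot R$ for some nonzero $\omega\ge0$. By the choice of $e$, its first coordinate lies in $[e_1,C_{\rm coop}-t)$. So $e^t\in\mathcal R(R_{\rm fb})$ by (a), and $e^t\to e$ as $t\uparrow e_2$. ∎

### D. Proof of Theorem 3

Proposition 1 gives "$\ge$" in (6). For the converse, we construct maps $q_1,q_2$ that make Theorem 1 tight.

The maximizers of $\Phi^*$ are isolated, so there are finitely many, say $v^1,\dots,v^K$. As in Section IV-C, each coordinate of a maximizer determines the other. We can therefore choose closed balls $U_i^k$ around $v_i^k$, in the interior of $\Delta_i$, such that:

- $U_i^1,\dots,U_i^K$ are disjoint for each $i$;
- the Hessian of $\Phi^*$ is negative definite on $N_k=U_1^k\times U_2^k$.

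Outside the interiors of the $N_k$, we have $\Phi^*\le\Lambda(\omega,0)-\eta$ for some $\eta>0$.

Let $(\nu,\kappa,Q)$ attain (5) at price $\mu$, and put $\Phi=\Phi_{\nu,\kappa,Q}$. Then
$$\max_v\Phi_{\nu,0,Q}(v)\le\Lambda(\omega,0)+O(\mu).$$
The left side is lower semicontinuous in $(\nu,Q)$, and its minimizer is unique. Hence $(\nu,Q)\to(\nu^*,Q^*)$ as $\mu\to0$. Since $\Phi^*$ is finite and $\nu^*>0$, the pmf $Q^*$ is strictly positive. So $\Phi\to\Phi^*$ uniformly, and the first two derivatives converge uniformly on each $N_k$.

For small $\mu$, the function $\Phi$ thus has a unique maximizer $u^k$ on $N_k$, and this point is interior. All global maximizers of $\Phi$ are among the $u^k$. Put $Q_k=P_{u^k}$. The entries of $Q_k$ are bounded away from zero, uniformly in $\mu$. Define
$$\Psi_k(v)=\Phi(v)+\kappa D(P_v\|Q_k).$$
The added term and its gradient vanish at $u^k$, and its Hessian is $O(\mu)$ on $N_k$. For small $\mu$, the function $\Psi_k$ is therefore concave on $N_k$ and stationary at $u^k$. This gives
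$$\Psi_k(v)\le\Phi(u^k)\le\Lambda(\omega,\mu),\qquad v\in N_k.\tag{11}$$

Using a partition of unity, choose continuous maps $q_i$ with values in the convex hull of $Q_1,\dots,Q_K$ such that $q_i=Q_k$ on $U_i^k$. Let $R\in\mathcal C(R_{\rm fb})$. Add the bounds (1) and (2) with weights $\lambda_1,\lambda_2,\nu,\kappa$, as in (10):
$$\omega\cdot R-\mu R_{\rm fb}\le\mathbb E\Big[\Phi(V)+\kappa D\big(P_V\|q_1(V_1)\big)+\kappa\,d\big(q_1(V_1),q_2(V_2)\big)\Big].$$
Here $P_V$ is the output pmf $P_v$ evaluated at $v=V$.

On $N_k$ the integrand equals $\Psi_k$, and (11) applies. Elsewhere it is at most $\Lambda(\omega,0)-\eta+o(1)$. This is below $\Lambda(\omega,\mu)$ for small $\mu$, because $\Lambda(\omega,\mu)=\max\Phi\to\Lambda(\omega,0)$. We have proved (6).

Finally, the function $r\mapsto\max_{\mathcal R(r)}\omega\cdot R$ is concave and nondecreasing. If its right derivative at $R_{\rm fb}$ is $\mu\le\mu_0$, then its value there is $\Lambda(\omega,\mu)+\mu R_{\rm fb}$. By (6) and Proposition 1, this value equals $C_\omega(R_{\rm fb})$. ∎

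## V. Coding Scheme

We prove Proposition 1. Fix a pmf that satisfies (3) and (4) with $r=R_{\rm fb}$. Put $R_0=\min\{R_{\rm fb},I(W;Y)\}$, so that
$$R_1+R_2\le I(X_1X_2;Y|W)+R_0.\tag{12}$$
We may assume $I(X_1X_2;Y|W)>0$, since otherwise recoverability forces $R=0$. Scale $R_0,R_1,R_2$ by a factor slightly below one. This makes (12) strict. If one of the three rates is zero, the corresponding error event below is empty.

We use $B+1$ blocks of length $n$, with dummy messages in the last block. Let $\ell=\lfloor nR_0/\log|\mathbb F|\rfloor$. Independently for each block $b$, draw:

- a uniform matrix $\mathsf A_b\in\mathbb F^{\ell\times n}$;
- codewords $\mathbf w(k)$, for $k\in\mathbb F^\ell$, i.i.d. according to $P_W$;
- codewords $\mathbf x_i(m|k)$ of rate $R_i$, superposed on $\mathbf w(k)$ according to $P_{X_i|W}$.

Set $k_0=0$. In block $b$, Transmitter $i$ sends $\mathbf x_i=\mathbf x_i(m_i^{(b)}|k_{b-1})$, and the receiver feeds back $\mathsf A_bg(\mathbf y)$. Both transmitters then know, without error,
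$$k_b=\mathsf A_bg_1(\mathbf x_1)=\mathsf A_bg(\mathbf y)-\mathsf A_bg_2(\mathbf x_2).$$

The receiver decodes $k_b$ from block $b+1$ by joint typicality. This succeeds with high probability when $R_0<I(W;Y)$. Knowing $k_{b-1}$ and $k_b$, it looks for the unique block-$b$ message pair whose codewords are jointly typical with $(\mathbf w(k_{b-1}),\mathbf y)$ and produce $k_b$. We use the typicality of [18], which excludes tuples of probability zero. The true pair passes with high probability. Two error events remain.

1. *A wrong message of Transmitter $i$ has the same codeword as the true message.* This probability vanishes when $R_i<H(X_i|W)$.
2. *A different codeword pair passes the test.* At a position where it differs from the true pair, both input pairs can produce the same output. By Definition 1, both messages are wrong and the two $g_1$-sequences differ. A pair of wrong messages is typical with probability at most $2^{-n(I(X_1X_2;Y|W)-\epsilon)}$, where $\epsilon$ can be made arbitrarily small. Since $\mathsf A_b$ is independent of the block-$b$ codewords and outputs, the pair then produces $k_b$ with probability $|\mathbb F|^{-\ell}$. The union bound vanishes because (12) is strict.

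Letting $n\to\infty$ and then $B\to\infty$ completes the proof. ∎

## VI. Example: the Binary Adder MAC

Let $Y=X_1+X_2$ with $X_i\in\{0,1\}$. With $h$ the binary entropy function, define
$$\sigma(u)=1-h\Big(\frac{1-\sqrt u}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{u^k}{2k(2k-1)},\qquad f(\rho)=h\Big(\frac{1-\rho}2\Big)+\frac{1+\rho}2.$$
The function $\sigma$ is increasing and strictly convex. The function $f$ increases on $[-1,1/3]$, with $f(0)=3/2$ and $f(1/3)=\log3=C_{\rm coop}$. Put $R(a,b)=(1-\sigma(a^2),1-\sigma(b^2))$ and
$$\Gamma=\{(a,b)\in(0,1)^2:\ ab<\tfrac13,\ \ \sigma(a^2)+\sigma(b^2)+f(ab)=2\}.$$

The pairs $R(a,b)$ with $(a,b)\in\Gamma$ form the curved part of the boundary of $\mathcal C(\infty)$ [4], [5]. The midpoint of $\Gamma$ has $a^2=b^2=\rho^*\approx0.27528$. Define
$$\tau(a,b)=\frac{1-ab}2\left[1-\sigma\left(\frac{(a-b)^2}{(1-ab)^2}\right)\right],\qquad r^*=\frac{1-\rho^*}2\approx0.36236.$$

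**Theorem 4.** For the binary adder MAC:

(a) For $(a,b)\in\Gamma$, we have $R(a,b)\in\mathcal C(R_{\rm fb})$ if and only if $R_{\rm fb}\ge\tau(a,b)$.

(b) Along each half of $\Gamma$, the function $\tau$ decreases strictly from $r^*$ at the midpoint to the limit $1/4$. Moreover, $\mathcal C(R_{\rm fb})=\mathcal C(\infty)$ if and only if $R_{\rm fb}\ge r^*$.

(c) There is $c>0$ such that, for $0\le R_{\rm fb}\le r^*$,
$$c\,(r^*-R_{\rm fb})\le C_{\rm sum}(\infty)-C_{\rm sum}(R_{\rm fb})\le r^*-R_{\rm fb}.$$

(d) Let $\omega_1\ne\omega_2$ be positive. Let $\tau_\omega$ be the value of $\tau$ at the point of $\Gamma$ that maximizes $\omega\cdot R$. There is $\epsilon>0$ such that, for $\tau_\omega-\epsilon<R_{\rm fb}<\tau_\omega$,
$$C_\omega(R_{\rm fb})=\omega\cdot R(a,b)<C_\omega(\infty),$$
where $(a,b)$ is the point on the same half of $\Gamma$ with $\tau(a,b)=R_{\rm fb}$.

**Remark 3.** Describing the outputs losslessly to the transmitters, as with the choice $Y_{12}=Y$ in [10], takes $H(Y|X_1W)\approx0.79113$ bits at the midpoint. This is more than twice $r^*$. Note also that the ends $(1,\frac12)$ and $(\frac12,1)$ of the curve need no feedback, whereas every point between them needs more than $1/4$ bit.

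*Proof of (a).* Suppose $\sigma(a^2)+\sigma(b^2)\le1/2$. By convexity, $\sigma(ab)\le1/4<\sigma(1/3)\approx0.256$, so $ab<1/3$. In this domain, for $a,b>0$, the function defining $\Gamma$ has positive partial derivatives. Hence $\Gamma$ is a decreasing analytic curve from $(0,b_0)$ to $(b_0,0)$. Here $\sigma(b_0^2)=1/2$, which gives $b_0^2<0.61$.

Describe a mixture by the biases $A=V_1(0)-V_1(1)$ and $B=V_2(0)-V_2(1)$. Suppose it satisfies (1) for a pair $R(a,b)$ with sum above $3/2$. Jensen's inequality gives $\mathbb EA^2\le a^2$ and $\mathbb EB^2\le b^2$. By the Cauchy-Schwarz inequality,
$$R_1+R_2\le H(Y)\le f(\mathbb E[AB])\le f(ab).$$
The uniform mixture on $\pm(a,b)$ attains $H(Y)=f(ab)$. So $\Gamma$ describes exactly the Pareto-optimal pairs with sum above $3/2$.

On $\Gamma$, all these inequalities are equalities. This forces $A^2=a^2$, $B=(b/a)A$ and $\mathbb EA=0$, so the mixture is unique. By Theorem 2(a), the least feedback rate is $R_1+R_2-H(Y|V)$.

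Since $R_1+R_2=H(X_1X_2|V)=H(Y)$, this rate equals both $H(X_1|YV)$ and $I(V;Y)$. With $\rho=ab$ and $s=(a-b)^2$, these two quantities are
$$\tau_1=\frac{1-\rho}2\big(1-\sigma(x)\big),\quad x=\frac s{(1-\rho)^2};\qquad\tau_2=\frac{1+\rho}2\sigma(z),\quad z=\frac{s+4\rho}{(1+\rho)^2}.$$
The first is $\tau(a,b)$.

*Proof of (b).* As functions of $(\rho,s)$, these satisfy $\partial_s\tau_1<0<\partial_s\tau_2$. The ratios $\alpha_j=\partial_\rho\tau_j/\partial_s\tau_j$ are
$$\alpha_1=(1-\rho)\Big[\frac{1-\sigma(x)}{\sigma'(x)}+2x\Big],\qquad\alpha_2=4-2(1+\rho)z+(1+\rho)\frac{\sigma(z)}{\sigma'(z)}.$$
We have $x\le\max(a,b)^2<0.61$. Convexity and $\sigma'(0)=1/(2\ln2)$ therefore give $0<\alpha_1\le2\ln2+x<2$.

If $(1+\rho)z\ge1$, then $z>3/4$. The first two terms of the series for $\sigma$ then give $\tau_2\ge9/(32\ln2)>0.4$. So $\tau\le0.4$ implies $\alpha_2>2$.

Parametrize a half of $\Gamma$ by $s$. Then $\tau'=\partial_s\tau_j\,(1+\alpha_j\rho')$ for $j=1,2$. Eliminating $\rho'$ yields
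$$\tau'\Big(\frac{\alpha_2}{\partial_s\tau_1}-\frac{\alpha_1}{\partial_s\tau_2}\Big)=\alpha_2-\alpha_1.$$
Thus $\tau'<0$ wherever $\tau\le0.4$. Since $\tau$ starts at $r^*<0.4$, we have $\tau'<0$ throughout. At the end of the curve, $\rho\to0$ and $x\to b_0^2$, so $\tau\to1/4$.

Pairs in $\mathcal C(\infty)$ with sum at most $3/2$ need no feedback. The last claim of (b) now follows from (a).

*All positive weights are nondegenerate.* By symmetry, let $\omega_1\ge\omega_2>0$. Near the end $a=0$ of $\Gamma$, we have $R_1=1-O(a^2)$ and $R_1+R_2=3/2+\Theta(a)$. So $\omega\cdot R$ exceeds its no-feedback maximum there, and it is maximized at some $(a,b)\in\Gamma$.

Let $(\nu,Q)$ attain (5) for $\mu=0$. Equality in (10) shows that $\pm(a,b)$ maximize $\Phi_{\nu,0,Q}$. This excludes $\nu=0$. Equality also forces $Q$ to be the output pmf of the optimal mixture. Thus
$$\Phi_{\nu,0,Q}=\text{const}-\lambda_1\sigma(A^2)-\lambda_2\sigma(B^2)+\nu f'(ab)\,AB.$$
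With $\theta=\nu f'(ab)\ln2>0$, the stationarity equations are
$$\lambda_1\operatorname{artanh}A=\theta B,\qquad\lambda_2\operatorname{artanh}B=\theta A.$$
At $(a,b)$ they imply $\lambda_1,\lambda_2>0$, and they determine $\nu$ uniquely.

At any stationary point, $A$ is a fixed point of $A\mapsto\tanh\big((\theta/\lambda_1)\tanh(\theta A/\lambda_2)\big)$. This map is odd and strictly concave for $A>0$. The stationary points are therefore $(0,0)$ and $\pm(a,b)$. From $1<(\operatorname{artanh}t)/t<1/(1-t^2)$ we get
$$\lambda_1\lambda_2<\theta^2<\frac{\lambda_1\lambda_2}{(1-a^2)(1-b^2)}.$$
So the origin is a saddle point, and the Hessian is negative definite at $\pm(a,b)$. The weights are nondegenerate, and the optimal point $(a,b)$ is unique.

*Evaluation of $\Lambda$.* For small $\mu$, take an optimal $(R,r)$ for $\Lambda(\omega,\mu)$. By concavity, its mixture may be taken invariant under $(A,B)\mapsto(-A,-B)$. By (10) and Section IV-D, the mixture sits on at most two points, which are near $\pm(a,b)$. Since $\lambda_1,\lambda_2,\nu>0$, all constraints in (3) are tight. Hence
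$$\Lambda(\omega,\mu)=\max_\Gamma\,[\omega\cdot R-\mu\tau],\tag{13}$$
and the maximum is attained at a point that tends to $(a,b)$ as $\mu\to0$.

*Proof of (c).* For $\omega=(1,1)$, the optimal point is the midpoint, by uniqueness and symmetry. Both partial derivatives of $\tau_1-\tau_2$ are negative at $(\rho^*,0)$. So $\rho$ and $\tau$ are smooth functions of $s$ near $0$, and $\rho'(0)<0$.

Since $f'(\rho^*)>0$, the function $f(\rho)-\mu\tau$ decreases in $s$ on a fixed neighborhood of $0$ for all small $\mu$. By (13), $\Lambda(\omega,\mu)=C_{\rm sum}(\infty)-\mu r^*$ for all small $\mu$. Theorem 3 gives the left inequality. Proposition 1 with the midpoint mixture gives the right one.

*Proof of (d).* The boundary has slope $-1$ at the midpoint, so the optimal point is not the midpoint. Parametrize its half of $\Gamma$ by $t=\tau$, and write $L(t)=\omega\cdot R$. This function is analytic and has a strict maximum at $\tau_\omega$. It is therefore strictly concave near $\tau_\omega$.

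For $t$ slightly below $\tau_\omega$, the price $\mu=L'(t)$ is small and positive. Then (13) gives $\Lambda(\omega,\mu)=L(t)-\mu t$. By Theorem 3, $C_\omega(t)\le L(t)$, and by (a), equality holds. ∎

## VII. Example: a Noisy MAC at All Feedback Rates

Theorem 1 can also be tight outside the recoverable class. Let $N(y'|s)$ be a discrete memoryless channel with capacity $C_N$ and all transition probabilities at least $\delta>0$. Put $\xi=(\log e)/\delta$, and fix an integer $m\ge3\xi$.

The inputs of the MAC are $X_i=(S_i,T_i)$, where $S_i$ is an input letter of $N$ and $T_i\in\mathbb F_2^m$. The output is $(Y',Y'')$, with $Y'\sim N(\cdot|S_1)$. If $S_1=S_2$, then $Y''=T_1+T_2$. Otherwise $Y''$ is independent uniform noise.

**Proposition 2.** For this MAC and every $R_{\rm fb}\ge0$,
$$\mathcal C(R_{\rm fb})=\{R\ge0:\ R_1\le m,\ R_2\le m,\ R_1+R_2\le m+\min(R_{\rm fb},C_N)\}.$$

*Proof.* Let $N_p$ be the output pmf of $N$ for the input pmf $p$. Then
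$$D(N_p\|N_{p'})\le d(N_p,N_{p'})\le\xi\,\|p-p'\|_{\rm TV}.$$
In (2), let $q_i(v_i)$ be the product of $N_{p_i}$ and the uniform pmf on $\mathbb F_2^m$, where $p_i$ is the $S_i$-marginal of $v_i$.

Put $\varepsilon=\Pr[S_1\ne S_2|V=v]$. Then $\|p_1-p_2\|_{\rm TV}\le\varepsilon$, and two independent draws from $p_1$ differ with probability at most $2\varepsilon$. The integrand in (2) is thus at most $m(1-\varepsilon)+3\xi\varepsilon\le m$. Hence $R_1+R_2\le m+R_{\rm fb}$.

The other bounds are cut-set bounds. First, $I(X_1X_2;Y)\le m+C_N$. Second, fix one input at $(s,t)$. For every value of the other input, the output law has divergence at most $\max(m,\xi)=m$ from the product of $N(\cdot|s)$ and the uniform pmf. This gives $R_i\le m$.

For achievability, take $R_0=0$ or $R_0<\min(R_{\rm fb},C_N)$, and note that $C_N\le\xi\le m$. The transmitters always use equal $S$-sequences. In each block, Transmitter 1 sends $nm$ fresh bits on $T_1$, and Transmitter 2 sends $\lfloor nR_0\rfloor$ fresh bits on $T_2$, padded with zeros.

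The receiver feeds back the first $\lfloor nR_0\rfloor$ bits of the sum, so both transmitters know the bits of Transmitter 2. They send these bits in the next block with a code for $N$. This achieves $(m,R_0)$. Exchanging the roles and time-sharing completes the proof. ∎
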